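# LINEAR PROGRAMMING AND FINITE MARKOV DECISION CHAINS: A PROOF BY EXCHANGE

Claude

*Autonomous unpublished manuscript*

Hordijk and Kallenberg proved that, for a Markov decision chain with finitely many states and actions, a pure average optimal policy can be read off from any extreme optimal solution of a single linear program. We give a short, self-contained proof of this theorem by an exchange of state-action frequencies. It uses no discounting, duality theorem, optimality equations or classification of states.
(DYNAMIC PROGRAMMING–MARKOV; PROGRAMMING–LINEAR; AVERAGE REWARD)

## 1. Introduction

Linear programs for the average reward criterion go back to De Ghellinck [6] and Manne [12], who treated the unichain case. The multichain methods of Denardo and Fox [7] and Derman [8] could require more than one program. Settling a conjecture of B. L. Miller, Hordijk and Kallenberg [9, Theorem 7] showed that for every finite model one program, in variables $(x,y)$, suffices. Given an extreme optimal solution, take in each state any action with a positive $x$-variable or, if there is none, any action with a positive $y$-variable. The resulting policy is average optimal.

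The proof in [9] starts from Blackwell's theorem [4] and the expansion of the discounted reward near discount factor 1. From these it derives the optimality equations and characterizes the optimal reward as the smallest superharmonic function. Duality, complementary slackness and an analysis of ergodic sets then give the result. The treatments by Kallenberg [11] and Puterman [13, §9.3] also rest on the optimality equations, the pair of dual programs and the chain structure. Discounting can be removed from this route by a direct verification argument, but duality and the chain analysis remain.

Our proof compares two policies directly. We subtract from the optimal solution a small multiple of the frequencies of the selected policy, and add the same multiple of the frequencies of a competitor with the same initial state. Extremality makes the subtraction possible. Optimality then says that the competitor is no better.

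Several ingredients are known. That limit frequencies satisfy the constraints of the program is due to Hordijk and Kallenberg [10], [11]; see Altman and Spieksma [1] for a stochastic interpretation of the variables. Our Theorem 1 is this fact with the supports recorded. Its telescoping proof is the finite-state version of an argument of Borkar, Gaitsgory and Shvartsman [5, Lemma 2.1]; see also [3, Proposition 5.1]. Our Proposition 1 takes the place of Propositions 2 and 3 of [9] and uses extremality for the same purpose. Adding an invariant vector to $y$ to secure nonnegativity occurs in [9, §3.3] and in [2, Proposition 1]. The contribution here is the exchange that combines these ingredients, which we have not seen used for this theorem. No result from the papers just cited is assumed.

In §2 we fix the notation and state the results. The proof of the main theorem occupies §3.1 and §3.2. In §3.3, which that proof does not need, we apply the same exchange to optimal solutions that are not extreme.

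## 2. Preliminaries

### 2.1 *The Model*

Let $E$ be a finite set of *states*, and let $A(i)$ be the finite nonempty set of *actions* in state $i$. Action $a$ in state $i$ pays $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$, where $\sum_j p_{iaj}=1$. Nothing is assumed about the chain structure.

A *policy* $R$ may randomize and may use the whole history. The pure stationary policy that always takes action $f(i)$ in state $i$ is written $f^\infty$. We write $X_t$ and $Y_t$ for the state and the action at time $t=1,2,\dots$.

Let $S=\{(i,a)\mid i\in E,\ a\in A(i)\}$. For a policy $R$ and an initial state $s$, define probability vectors on $S$ by

$$\mu_{ia}(t)=\mathbf P_R(X_t=i,\ Y_t=a\mid X_1=s),\qquad \xi(T)=\frac1T\sum_{t=1}^T\mu(t).$$

A pair $(i,a)$ is *used* if $\mu_{ia}(t)>0$ for some $t$. A limit point of the sequence $\xi(T)$ is a *frequency vector* of $R$ from $s$. The lower and upper *average expected rewards* are

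$$\phi_s(R)=\liminf_{T\to\infty}\ r\cdot\xi(T),\qquad \hat\phi_s(R)=\limsup_{T\to\infty}\ r\cdot\xi(T).$$

By compactness, each of these two numbers equals $r\cdot\xi$ for some frequency vector $\xi$. A policy $R^*$ is *average optimal* if $\phi_s(R^*)\geqslant\phi_s(R)$ for all $s$ and $R$.

For $w\in\mathbf R^S$ let $\operatorname{supp}w$ be the set of pairs where $w$ is nonzero, and define $\bar w,\ Bw\in\mathbf R^E$ by

$$\bar w_j=\sum_a w_{ja},\qquad (Bw)_j=\bar w_j-\sum_{i,a}p_{iaj}w_{ia}.$$

Since the transition probabilities sum to one,

$$\sum_j (Bw)_j=0\quad\text{for every } w. \tag{1}$$

The unit vector of state $s$ is denoted by $e_s$.

### 2.2 *Review of the Main Results*

Fix numbers $\beta_j>0$ with $\sum_j\beta_j=1$. The program called the dual problem in [9] is

$$\text{maximize } r\cdot x\quad\text{subject to}\quad Bx=0,\qquad \bar x+By=\beta,\qquad x,y\geqslant0. \tag{2}$$

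For a feasible $(x,y)$, put $E_x=\{i\mid \bar x_i>0\}$ and

$$\bar A(i)=\begin{cases}\{a\mid x_{ia}>0\}, & i\in E_x,\\ \{a\mid y_{ia}>0\}, & i\notin E_x.\end{cases}$$

These sets are nonempty, because $\bar x_i+\bar y_i\geqslant\bar x_i+(By)_i=\beta_i>0$.

We prove the following.

(i) If $(x,y)$ is an extreme optimal solution of (2), then every $f^\infty$ with $f(i)\in\bar A(i)$ for all $i$ is average optimal (Theorem 2). This is the main theorem of [9].

(ii) If $(x,y)$ is any optimal solution, then the stationary policy that randomizes in proportion to $x$ on $E_x$, and to $y$ elsewhere, is average optimal (Theorem 3). This is Theorem 8b of [9].

## 3. Average Expected Reward

### 3.1 *A Theorem on Frequencies*

We need the elementary fact that the cone of nonnegative combinations of finitely many vectors is closed. For completeness we recall why. Represent a point of the cone with as few generators as possible. These are linearly independent, since otherwise we could move the coefficients along a dependence until one of them vanishes. The cone is therefore a finite union of images of orthants under injective linear maps, and each such image is closed.

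THEOREM 1. *Let $\xi$ be a frequency vector of a policy $R$ from a state $s$. Then there is a vector $\eta\geqslant0$ such that*

$$B\xi=0,\qquad \bar\xi+B\eta=e_s, \tag{3}$$

*and both $\xi$ and $\eta$ are supported on used pairs.*

PROOF. The support statement for $\xi$ is clear. Under any policy, $\bar\mu(1)=e_s$ and $\bar\mu_j(t+1)=\sum_{i,a}p_{iaj}\mu_{ia}(t)$. Thus $B\mu(t)=\bar\mu(t)-\bar\mu(t+1)$, and

$$B\big(\mu(1)+\dots+\mu(t)\big)=e_s-\bar\mu(t+1),\qquad t\geqslant0. \tag{4}$$

Dividing by $t$ shows that $B\xi(t)\to0$, so $B\xi=0$.

Let $C=\{B\eta\mid \eta\geqslant0,\ \eta\text{ is supported on used pairs}\}$. By (4), $C$ contains $e_s-\bar\mu(t)$ for every $t\geqslant1$. As a finitely generated cone, $C$ is convex and closed. Hence it contains the averages $e_s-\bar\xi(T)$ and their limit point $e_s-\bar\xi$. Q.E.D.

### 3.2 *Linear Programming*

THEOREM 2 (HORDIJK AND KALLENBERG [9]). *Let $(x,y)$ be an optimal solution of* (2) *that is an extreme point of the feasible set, and let $f(i)\in\bar A(i)$ for every $i\in E$. Then*

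$$\phi_s(f^\infty)\geqslant\hat\phi_s(R)\quad\text{for every state } s \text{ and every policy } R.$$

*In particular, $f^\infty$ is average optimal.*

REMARK. The statement in [9] concerns an optimal solution found by the simplex method. Such a solution is basic, hence extreme, so Theorem 2 covers it, with the same free choice of actions.

PROOF. We first locate the frequencies of $f^\infty$, using extremality, and then make the exchange, using optimality.

Fix $s$ and $R$. Choose frequency vectors $\xi$ of $f^\infty$ and $\xi'$ of $R$, both from $s$, with

$$r\cdot\xi=\phi_s(f^\infty),\qquad r\cdot\xi'=\hat\phi_s(R).$$

Let $\eta$ and $\eta'$ be the corresponding vectors from Theorem 1. Both $\xi$ and $\eta$ are supported on pairs $(i,a)$ with $a\in\bar A(i)$. In particular,

$$\operatorname{supp}\eta\subset\operatorname{supp}(x+y). \tag{5}$$

PROPOSITION 1. $\operatorname{supp}\xi\subset\operatorname{supp}x$.

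PROOF. Write $\xi=w+z$, where $w$ is the part of $\xi$ on the states of $E_x$ and $z$ is the part on the other states. By the definition of $\bar A(i)$, we have $\operatorname{supp}w\subset\operatorname{supp}x$ and $\operatorname{supp}z\subset\operatorname{supp}y$. We must show that $z=0$.

If $j\notin E_x$, then $(Bx)_j=0$ reads $\sum_{i,a}p_{iaj}x_{ia}=0$. So $p_{iaj}=0$ for all $(i,a)\in\operatorname{supp}x$, whence $(Bw)_j=0$ and $(Bz)_j=(B\xi)_j=0$. If $j\in E_x$, then $\bar z_j=0$, whence $(Bz)_j\leqslant0$. By (1) it follows that

$$Bz=0. \tag{6}$$

Both points $(x,\ y\pm\epsilon z)$ are therefore feasible for small $\epsilon>0$. Since $(x,y)$ is extreme, $z=0$. This proves the proposition.

To finish the proof of the theorem, consider

$$x^*=x+\epsilon(\xi'-\xi),\qquad y^*=x+y+\epsilon(\eta'-\eta). \tag{7}$$

By Proposition 1 and (5), both vectors are nonnegative for small $\epsilon>0$. The pairs $(\xi,\eta)$ and $(\xi',\eta')$ satisfy (3) with the same $s$, and $Bx=0$. Hence

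$$Bx^*=0,\qquad \bar x^*+By^*=\beta+\epsilon(e_s-e_s)=\beta.$$

So $(x^*,y^*)$ is feasible. Optimality of $(x,y)$ gives $r\cdot x^*\leqslant r\cdot x$, that is, $r\cdot\xi'\leqslant r\cdot\xi$. Q.E.D.

REMARKS. 1. An extreme optimal solution always exists. For any policy, take a solution $(\xi^s,\eta^s)$ of (3) for each $s$. Then $\sum_s\beta_s(\xi^s,\eta^s)$ is feasible for (2). By (1), every feasible solution has $\sum_{i,a}x_{ia}=1$, so the objective is bounded. A feasible and bounded linear program in nonnegative variables attains its optimum at an extreme point. The existence of a pure stationary average optimal policy is thus a consequence of the proof, whereas in [9] it is an input.

2. Taking $R=f^\infty$ shows that the average reward of $f^\infty$ exists as a limit. The theorem also gives optimality when policies are compared by $\hat\phi$.

### 3.3 *Relations between Policies and Optimal Solutions*

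Extremality cannot simply be dropped from Theorem 2. Let state 2 be absorbing with reward 1. In state 1 let there be two actions with reward 0: stay, or go to state 2. Put $\bar x_2=1$, $y_{1,\mathrm{go}}=\beta_1$, $y_{1,\mathrm{stay}}=1$, and all other variables zero. This solution is optimal, yet $\bar A(1)$ contains the inferior action of staying.

Randomization repairs this. For a feasible $(x,y)$, let $\pi^\infty$ be the stationary policy that takes action $a$ in state $i$ with probability

$$\pi_{ia}=\begin{cases}x_{ia}/\bar x_i, & i\in E_x,\\ y_{ia}/\bar y_i, & i\notin E_x.\end{cases}$$

THEOREM 3 (HORDIJK AND KALLENBERG [9]). *If $(x,y)$ is any optimal solution of* (2), *then $\phi_s(\pi^\infty)\geqslant\hat\phi_s(R)$ for every state $s$ and every policy $R$.*

PROOF. The policy $\pi^\infty$ uses only pairs with $a\in\bar A(i)$. The proof of Theorem 2 therefore applies to it, except for the step from (6) to $z=0$, which is the only place where extremality was used. We replace that step as follows.

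Let $J=\{i\mid\bar z_i>0\}$, a subset of $E\setminus E_x$. Since $\xi_{ia}=\bar\xi_i\pi_{ia}$, for $i\in J$ we have $z_{ia}>0$ exactly when $y_{ia}>0$. By (6), $p_{iaj}=0$ whenever $z_{ia}>0$ and $j\notin J$. Thus $\sum_{j\in J}p_{iaj}=1$ whenever $i\in J$ and $y_{ia}>0$. Summing the constraint $\bar x+By=\beta$ over $J$, where $\bar x$ vanishes, we obtain

$$\sum_{j\in J}\beta_j=\sum_{j\in J}\bar y_j-\sum_{i,a}y_{ia}\sum_{j\in J}p_{iaj}\leqslant\sum_{j\in J}\bar y_j-\sum_{i\in J}\bar y_i=0.$$

As every $\beta_j$ is positive, $J$ is empty and $z=0$. The exchange (7) completes the proof. Q.E.D.
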